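# Cost of Small Multipath Tables in Hop-by-Hop Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Routers split traffic hop by hop, using a small multipath table that all destinations share. We ask how large this table has to be. Take any feasible loop-free routing of a given traffic matrix with at most $H$ hops. If all links have equal capacity, then $O(\varepsilon^{-2}\log 2H)$ table slots per port, besides one ordinary next hop per destination, suffice to give every user a $1/(1+\varepsilon)$ fraction of its rate. The bound holds for every topology and does not depend on the number of routers or destinations. For unequal capacities, a normalized throughput replaces the number of ports. The tables can be computed by an efficient randomized algorithm. For small $\varepsilon$ and $H\ge\varepsilon^{-30}$, we prove a matching lower bound in directed networks with two outgoing ports per router. It holds even if the destinations that are split may use arbitrary ratios. We also obtain corresponding bounds for split ratios restricted to multiples of $1/p$.**

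## I. Introduction

Optimal routing can be realized hop by hop, provided that every router may divide the traffic for every destination in arbitrary ratios [1], [2]. Actual routers cannot do this. A router splits traffic by hashing packets onto a list of next hops, and the lists of all destinations compete for one small multipath table [3], [4]. The table limits both the precision of each split and the number of destinations that can be split at all. This paper quantifies the trade-off between its size and the performance of the network.

Our starting point is the work of Bi and Tang [5], who extended the cost of not splitting [6] to split ratios that are multiples of $1/p$. In their model a user splits once, at its source, among $K$ given paths, and loses at most a fraction $(K-1)/(p+K-1)$ of its rate. When routers split, the rounding error of one router changes the input of the next. Applying the bound of [5] at each of $H$ hops, with $K$ ports per router, only bounds the load increase by a factor $(1+(K-1)/p)^H$. An error of $\varepsilon$ then calls for on the order of $KH/\varepsilon$ slots for *each* destination that a router splits.

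Algorithms for fitting split ratios into limited hardware are developed in [3], [4], [7], [8], and [4] already allocates table space according to traffic volume. Tight worst-case results are known for a single destination with uniform node capacities. There, one next hop per router costs a logarithmic factor in congestion [9], while $d\ge2$ next hops with arbitrary ratios cost a factor $1+1/(d-1)$ [10]. For many destinations, randomized rounding [11] applies when each path can be chosen independently, and partial resampling [12] makes its error depend on the path length instead of the network size. Hop-by-hop forwarding lacks this independence, because traffic for one destination that meets at a router shares all later decisions. This is the central difficulty in the analysis of random next hops in [13].

We answer two questions. The first is how small the tables can be. Given a feasible routing with at most $H$ hops in a network with equal capacities, we construct tables with $O(\varepsilon^{-2}\log 2H)$ slots per port, *in total over all destinations*, that overload no link by more than a factor $1+\varepsilon$ (Theorem 6). The theorem also covers unequal capacities and the granularity constraint of [5], with bounds that depend on the ratio of router throughput to downstream capacity. We know of no earlier $1+\varepsilon$ guarantee for general topologies with a multipath table whose size is independent of the number of destinations.

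The second question is whether smaller tables could suffice. For $\varepsilon\le1/500$ and $H\ge\varepsilon^{-30}$, we give directed networks with unit capacities and bounded degree in which some router must split $\Omega(\varepsilon^{-2}\log H)$ destinations (Theorem 11). In this range, the worst-case table size for such networks is therefore determined up to a constant factor.

The main new tool is an exponential moment inequality for random tables (Theorem 2). It shows that an occasional even split between two random next hops, made with probability proportional to the traffic, offsets the dependence created by merging, however long the paths are.

## II. Model and Notation

The network is directed and has $L$ links, where link $l$ has capacity $c_l>0$. Each of $N$ users has a source and a destination. Let $d_v^t$ be the total rate of the users from router $v$ to destination $t$.

A *routing* $x$ consists of a flow $x^t\ge0$ for each destination $t$. The support of $x^t$ is acyclic and contains no link leaving $t$, and

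$$f_v^t:=d_v^t+\sum_{l\text{ into }v}x_l^t=\sum_{l\text{ out of }v}x_l^t,\qquad v\ne t. \tag{1}$$

The routing is *feasible* if $x_l:=\sum_t x_l^t\le c_l$ for all $l$. Any multicommodity flow can be put in this form without increasing a load, by adding the flows with a common destination and cancelling cycles. The *depth* of $x$ is the largest number of links on a path in the support of some $x^t$. Throughout, $H\ge1$ is an upper bound on the depth.

Let $\mathrm{opt}_M$ be the maximum aggregate utility of the user rates over all feasible routings. As in [5], we consider the linear utility $U(s)=s$ and the logarithmic utility $U(s)=\ln s$.

The *entry* $(v,t)$ of a forwarding table is a list of links leaving $v$, with repetitions allowed. Its positions are called *slots*, and all traffic for $t$ at $v$ is divided evenly among them. We write $y_l$ for the load on link $l$ when the demands $d$ are forwarded by the tables. There are two measures of overhead:

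1) The *table size* $M_v$ is the total number of slots in those entries at $v$ that have at least two slots. An entry with one slot is an ordinary next hop and takes no space in the multipath table.
2) The tables have *granularity* $p$ if every entry has $p$ slots, so that all split ratios are multiples of $1/p$.

Our tables use only links in the support of $x^t$. They are therefore loop-free, and entries with $f_v^t=0$ receive no traffic and can be ignored. For each remaining entry, let $w_v^t$ be the smallest capacity of a link reachable from $v$ in the support of $x^t$. Define the normalized throughputs

$$\Lambda_v=\sum_t\frac{f_v^t}{w_v^t},\qquad \Gamma=\max_{v,t}\frac{f_v^t}{w_v^t}.$$

If $x$ is feasible and all capacities are equal, then $\Lambda_v$ is at most the number of outgoing ports of $v$.

Some dependence on the capacities is unavoidable, as an example in the style of [14] shows. Join $k$ routers in a chain by links of capacity $k$, give each a unit link to $t$, and place a demand of $k$ at the first router. Under any tables, the first router that uses its unit link carries all $k$ units. It needs at least $k/2$ slots to keep the load of that link at most $2$, although it has only two outgoing ports.

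Section III analyzes tables drawn at random from $x$. Section IV repairs their few violations by resampling, which removes the dependence on the network size. Section V proves the lower bound.

## III. Bounding the Load under Random Tables

### A. The Random Tables

Fix a routing $x$ and a scale $\beta>0$. The *weight* of entry $(v,t)$ is $\varphi_v^t=\beta f_v^t/w_v^t$. We divide each entry into *cells*. Cell $j$ has $q_j$ slots and handles a fixed share $s_j$ of the traffic of its entry. There is one rule for each measure of overhead.

*Rule S (small tables):* An entry of weight $\varphi\le1$ is a single cell, which has two slots with probability $\varphi$ and one slot otherwise. An entry of weight $\varphi>1$ has $\lceil\varphi\rceil$ cells with equal shares and two slots each.

*Rule G (granularity $p\ge2$):* Take $\beta=p/(3\Gamma)$. Group the $p$ slots of each entry into cells of two or three slots, and set $s_j=q_j/p$.

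Under both rules, each slot of $(v,t)$ is filled with the outgoing link $l$ with probability $x_l^t/f_v^t$. All random choices are independent. The property of the rules that controls the loads is that every cell $j$ of $(v,t)$ satisfies

$$s_j\varphi_v^t\le\Pr(q_j\ge2). \tag{2}$$

### B. An Inequality for a Single Cell

Define $\psi(\theta)=\theta+4\theta^2$. On $[0,1/25]$, this function is convex and its slope lies between $1$ and $1.32$.

*Lemma 1:* Let $\Theta$ be a random variable with values in $[0,1/25]$. Let $\bar\Theta$ be the average of $q$ independent copies of $\Theta$, where $q\ge1$ is a random integer independent of the copies. Put $X=\psi(\bar\Theta)-\mathbb E\psi(\Theta)$. If $0\le g\le\Pr(q\ge2)$, then

$$\mathbb E e^{gX}\le1,\qquad \mathbb E\big[\psi(\bar\Theta)e^{gX}\big]\le\mathbb E\psi(\Theta).$$

*Proof:* Let $\mu$ and $\sigma^2$ be the mean and variance of $\Theta$, and let $\Delta=\psi(\bar\Theta)-\psi(\mu)$. Then $X=\Delta-4\sigma^2$. Since $\mathbb E[1/q]\le1-g/2$,

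$$0\le\mathbb E\Delta=4\sigma^2\,\mathbb E[1/q]\le4\sigma^2-2g\sigma^2.$$

Moreover, $|\Delta|\le1.32|\bar\Theta-\mu|\le0.0528$ and $g\le1$, so

$$\mathbb E\big[\Delta(e^{g\Delta}-1)\big]\le g\,e^{0.0528}\,(1.32)^2\sigma^2\le2g\sigma^2.$$

Adding the two bounds gives $\mathbb E[\Delta e^{g\Delta}]\le4\sigma^2$. By Jensen's inequality $\mathbb Ee^{g\Delta}\ge1$, and hence

$$\mathbb E[Xe^{gX}]=e^{-4g\sigma^2}\,\mathbb E\big[(\Delta-4\sigma^2)e^{g\Delta}\big]\le0.$$

The first claim now follows from $e^z\le1+ze^z$, which holds for all real $z$. The second follows by writing $\psi(\bar\Theta)=X+\mathbb E\psi(\Theta)$. ■

The second slot is essential. If $q$ were always $1$, then $X$ would have mean zero, and $\mathbb Ee^{gX}$ would exceed $1$ whenever $g\sigma^2>0$.

### C. The Load of a Link

Fix a link $a$ and measure traffic in units of $c_a/\beta$. In these units, let $Y=\beta y_a/c_a$ be its random load and $\bar Y=\beta x_a/c_a$ its original load. Let $Y_j$ be the part of $Y$ that has passed through cell $j$.

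Let $h_a(v,t)$ be the fraction of the traffic for $t$ at $v$ that goes on to cross $a$ under the split ratios of $x$. Summing over $a$ gives the mean number of remaining hops, so

$$\sum_a h_a(v,t)\le H. \tag{3}$$

The next theorem bounds the tail of $Y$ and the contribution of a single cell to that tail. Its proof applies Lemma 1 to every cell and uses flow conservation to cancel all intermediate terms. A related cancellation, for variances, is used in the analysis of sampled Markov decision processes [15].

*Theorem 2:* Under either rule, for $0\le\lambda\le1/25$,

$$\mathbb Ee^{\lambda Y}\le e^{\bar Y\psi(\lambda)}. \tag{4}$$

For $0<\lambda\le1/50$ and every cell $j$ of an entry $(v,t)$,

$$\mathbb E\big[Y_je^{\lambda Y}\big]\le21\,h_a(v,t)\,e^{\bar Y\psi(\lambda)}. \tag{5}$$

*Proof:* The tables of different destinations are independent and their loads add, so it suffices to treat one destination $t$. We drop $t$ from the notation, keep only the support of its flow, and rescale traffic so that $c_a/\beta=1$. For a link $l$ leaving router $u$, put $P_l=x_l/f_u$. For a cell $k$ at $u$, put $g_k=s_kf_u$. If $a$ is reachable from $u$, then $w_u\le c_a$, and (2) gives $g_k\le\Pr(q_k\ge2)$.

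To prove (4), set $\kappa=0$ below and ignore $j$. To prove (5), set $\kappa=1/50$ and assume that $a$ is reachable from $v$, since otherwise $Y_j=0$.

*Step 1: Prices.* Charge each unit of traffic $\lambda$ for crossing $a$ and $\kappa$ for passing through cell $j$. Let $\theta_l$ and $\theta_u$ be the charge still to be paid, under the random tables, by a unit of traffic entering link $l$ or router $u$. Let $\bar\theta_k$ be the average of $\theta_l$ over the slots of cell $k$. Then $\theta_t=0$ and

$$\theta_l=\lambda\mathbf 1_{l=a}+\theta_{\mathrm{head}(l)},\qquad \theta_u=\sum_{k\text{ at }u}s_k\big(\bar\theta_k+\kappa\mathbf 1_{k=j}\big).$$

By acyclicity, no traffic pays more than $\lambda+\kappa\le1/25$ per unit, and $\theta_{\mathrm{head}(a)}=0$. If $Z$ is the traffic through cell $j$, the total charge is

$$\sum_u d_u\theta_u=\lambda Y+\kappa Z.$$

*Step 2: Cancellation.* For a cell $k$ at $u$, define

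$$X_k=\psi(\bar\theta_k)-\sum_{l\text{ out of }u}P_l\psi(\theta_l).$$

The convexity of $\psi$, the bound on its slope and $g_j\le1$ give

$$\sum_kg_kX_k\ge\sum_uf_u\psi(\theta_u)-1.32\kappa-\sum_lx_l\psi(\theta_l).$$

By (1),

$$\sum_uf_u\psi(\theta_u)=\sum_ud_u\psi(\theta_u)+\sum_lx_l\psi(\theta_{\mathrm{head}(l)}).$$

The terms of all links other than $a$ cancel. Since $\psi(\theta)\ge\theta$, we obtain

$$\lambda Y+\kappa Z\le\bar Y\psi(\lambda)+1.32\kappa+\sum_kg_kX_k. \tag{6}$$

*Step 3: A supermartingale.* Number the cells so that those at the head of any link precede those at its tail, and reveal them in this order. When a cell $k$ at $u$ is revealed, the prices of all links leaving $u$ are already known. If $a$ is reachable from $u$, Lemma 1 applies conditionally on the earlier cells, with $g=g_k$ and $X=X_k$. Otherwise neither $a$ nor cell $j$ is reachable, these prices vanish, and the conclusions of Lemma 1 hold trivially. Hence

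$$W_k=\exp\Big(\sum_{k'\le k}g_{k'}X_{k'}\Big)$$

is a supermartingale with $W_0=1$. Denote its final value by $W$. For $\kappa=0$, inequality (6) and $\mathbb EW\le1$ prove (4).

*Step 4: The contribution of cell $j$.* We show by induction that every cell $k\le j$, located at a router $u$, satisfies

$$\mathbb E[\psi(\bar\theta_k)W_k]\le h_a(u)\psi(\lambda). \tag{7}$$

By the second inequality of Lemma 1, the left side is at most

$$\sum_{l\text{ out of }u}P_l\,\mathbb E[\psi(\theta_l)W_{k-1}].$$

For $l=a$, the expectation is at most $\psi(\lambda)$. For any other link into $t$, it is zero. For a remaining link with head $u'$, all cells at $u'$ precede $k$ and thus differ from $j$. Convexity, the supermartingale property and the induction hypothesis give

$$\mathbb E[\psi(\theta_l)W_{k-1}]\le\sum_{k'\text{ at }u'}s_{k'}\,\mathbb E[\psi(\bar\theta_{k'})W_{k'}]\le h_a(u')\psi(\lambda).$$

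Averaging these bounds with the weights $P_l$ yields $h_a(u)\psi(\lambda)$, which proves (7).

Traffic that has left cell $j$ pays only for $a$, so $\lambda Y_j=Z\bar\theta_j$. Using $Z\le e^{\kappa Z-1}/\kappa$ and (6),

$$\lambda Y_je^{\lambda Y}\le\frac{e^{1.32\kappa-1}}{\kappa}\,e^{\bar Y\psi(\lambda)}\,\psi(\bar\theta_j)W.$$

The first factor is less than $19$. By the supermartingale property and (7),

$$\mathbb E[\psi(\bar\theta_j)W]\le h_a(v)\psi(\lambda)\le1.08\lambda h_a(v).$$

This proves (5). ■

Inequality (4) already gives a guarantee for routers that draw their tables independently of each other.

*Corollary 3:* Let $x$ be feasible, $0<\varepsilon\le1/5$ and $0<\zeta<1$. Under Rule S with $\beta=16\varepsilon^{-2}\ln(L/\zeta)$, we have $\mathbb EM_v\le4\beta\Lambda_v$ for all $v$. With probability at least $1-\zeta$, all links satisfy $y_l\le(1+\varepsilon)c_l$.

*Proof:* An entry of weight $\varphi$ contributes at most $4\varphi$ to $\mathbb EM_v$. For the loads, take $\lambda=\varepsilon/8$ in (4). Since $\bar Y\le\beta$, Markov's inequality gives

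$$\Pr\big(Y>(1+\varepsilon)\beta\big)\le e^{\beta(4\lambda^2-\varepsilon\lambda)}=\zeta/L.$$

A union bound over the links finishes the proof. ■

## IV. Routing Optimization with Table Size Constraints

Corollary 3 depends on the number of links and bounds the table sizes only in expectation. We remove both weaknesses by redrawing some cells whenever a constraint is violated. A cell may influence a huge number of links, but (3) and (5) show that its total influence is $O(H)$.

### A. Partial Resampling

We use a variant of the partial resampling algorithm of Harris and Srinivasan [12], which builds on Moser and Tardos [16]. The argument in this subsection is theirs. We include it because our formulation differs slightly.

Consider finitely many independent random variables with finite ranges, and a finite list of *constraints*. Each constraint $A$ has its own countable set of *terms*. A term $\tau$ has a weight $\omega_\tau>0$, a set $V_\tau$ of variables, and an event $E_\tau$ determined by those variables. The constraint is *violated* if

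$$Q_A:=\sum_{\tau\in A}\omega_\tau\mathbf 1_{E_\tau}>1.$$

*Algorithm 1 (Partial Resampling):*

```
Draw all variables.
while some constraint is violated do
    A ← the first violated constraint
    Among the terms of A whose events hold,
        choose τ with probability ω_τ / Q_A.
    Redraw the variables in V_τ.
end while
```

*Lemma 4:* Let $\eta>0$ and $\hat\omega_\tau=\omega_\tau\Pr(E_\tau)(1+\eta)^{|V_\tau|}$. Suppose that every constraint $A$ and every variable $j$ satisfy

$$\sum_{\tau\in A}\hat\omega_\tau\le\frac12,\qquad\sum_{\tau:\,j\in V_\tau}\hat\omega_\tau\le\frac\eta2. \tag{8}$$

Then the expected number of rounds of Algorithm 1 is at most the number of constraints.

*Proof:* Say that two terms *conflict* if they belong to the same constraint or share a variable. For each round, build a tree whose root is the term chosen in that round. Scan the earlier rounds backward in time. Whenever the chosen term conflicts with a node of the tree, attach it as a child of a deepest such node.

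Every earlier round that conflicts with a node appears in the tree, strictly deeper than that node. In particular, siblings do not conflict. Different rounds yield different trees, because the tree contains all rounds spent so far on the constraint of its root.

Fix a tree, and imagine that the successive samples of every variable are drawn in advance. At the round of a node $\tau$, a variable in $V_\tau$ has been redrawn once for each deeper node containing it. The tree can therefore occur only if each $E_\tau$ holds on specified samples, and these samples are disjoint for different nodes. This has probability $\prod\Pr(E_\tau)$.

The tree also determines, for each node, how many earlier rounds were spent on the same constraint. Given all samples and all earlier choices, the round so identified chooses $\tau$ with probability at most $\omega_\tau$. By successive conditioning, the tree occurs with probability at most $\prod\omega_\tau\Pr(E_\tau)$. Call this product its *mass*.

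Now consider all trees in which every child conflicts with its parent and siblings do not conflict. We claim that those rooted in a given constraint have total mass at most $1$, and that those whose root contains a given variable have total mass at most $\eta$. Use induction on a bound for the height. Each child of a root $\tau$ shares with it a variable or the constraint, and no two children share the same one. So the trees with root $\tau$ have total mass at most

$$\omega_\tau\Pr(E_\tau)(1+\eta)^{|V_\tau|}(1+1)=2\hat\omega_\tau.$$

The claim follows from (8). Summing over the constraints proves the lemma. ■

### B. Finding the Tables

*Lemma 5:* Let $x$ have depth at most $H$, and let $0<\lambda\le1/52$. Under either rule, there is an outcome of the random tables such that

$$y_l\le(1+6\lambda)x_l+\frac{2\ln(10H)}{\lambda\beta}\,c_l\qquad\text{for all }l. \tag{9}$$

Under Rule S, it can be chosen to satisfy also

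$$M_v\le4\beta\Lambda_v+2\log_2(4H/\lambda)\qquad\text{for all }v. \tag{10}$$

Such an outcome can be found with an expected number of operations polynomial in the size of the network and the number of cells.

*Proof:* We apply Lemma 4 with the cells as variables and $\eta=\lambda/H$.

*Link constraints.* Fix a link $a$ and use the units of Section III-C. A *route* starts from a positive demand $d_v^t$ and ends with the link $a$. At each router on the way, it specifies a cell for $t$, an outcome of that cell, and a slot of that outcome containing the next link. A route involves at most $H$ cells. Its *volume* is the demand multiplied by the factors $s_j/q_j$ along the route. It is *present* if all its cells have the specified outcomes. Thus $Y$ is the total volume of the present routes, and $Y_j$ is the volume of those that use cell $j$.

Put $T=(1+6\lambda)\bar Y+2\ln(10H)/\lambda$. The terms of link $a$ are the sequences of $n\ge0$ routes. The weight of a sequence is $e^{-\lambda T}\lambda^n/n!$ times the product of the volumes. Its variables are the cells on its routes, and its event is that all the routes are present. Then $Q_a=e^{\lambda(Y-T)}$, so the condition $Q_a\le1$ is exactly (9).

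Let $\lambda'=\lambda(1+\eta)^H$. Since $\lambda'\le\lambda e^\lambda$ and $\lambda\le1/52$,

$$\lambda'\le1.02\lambda\le\frac1{50},\qquad\psi(\lambda')\le\lambda+1.02\lambda^2+4(1.02\lambda)^2\le\lambda(1+6\lambda).$$

A sequence of $n$ routes has at most $nH$ variables. Hence, by (4),

$$\sum_{\tau\in a}\hat\omega_\tau\le e^{-\lambda T}\,\mathbb Ee^{\lambda'Y}\le\frac1{100H^2}.$$

If a term contains a cell $j$ of $(v,t)$, then one of its routes uses $j$. Summing over the position of that route and applying (5),

$$\sum_{\tau\in a:\,j\in V_\tau}\hat\omega_\tau\le e^{-\lambda T}\lambda'\,\mathbb E\big[Y_je^{\lambda'Y}\big]\le\frac{22\lambda\,h_a(v,t)}{100H^2}.$$

By (3), the sum of this bound over all links is at most $\eta/4$.

*Router constraints (Rule S only).* Let $J_v$ be the set of cells at $v$ whose entries have weight at most $1$. Write $\varphi_j$ for these weights and $\Phi_v$ for their sum. Let $\nu_v$ be the number of cells in $J_v$ that have two slots, and put $b_v=2\Phi_v+\log_2(4/\eta)$.

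The terms of router $v$ are the subsets of $J_v$. Each has weight $2^{-b_v}$, and its event is that all its cells have two slots. Then $Q_v=2^{\nu_v-b_v}$, and

$$\sum_{\tau\in v}\hat\omega_\tau=2^{-b_v}\prod_{j\in J_v}\big(1+(1+\eta)\varphi_j\big)\le2^{2\Phi_v-b_v}=\frac\eta4.$$

A cell belongs to at most one router constraint, so (8) holds.

When the algorithm stops, $\nu_v\le b_v$. The entries of weight at most $1$ then occupy at most $4\Phi_v+2\log_2(4/\eta)$ slots. An entry of weight $\varphi>1$ occupies $2\lceil\varphi\rceil\le4\varphi$ slots. The weights at $v$ sum to $\beta\Lambda_v$, which gives (10).

*Running time.* To choose a term of a link, draw $n$ from the Poisson distribution with mean $\lambda Y$. Then draw $n$ present routes independently in proportion to their volumes, by tracing the traffic of the link backward. The load $Y$ is at most the total demand from which $a$ is reachable. This is at most the total weight of all entries, and by (2) at most the number of cells. To choose a term of a router, include each two-slot cell of $J_v$ independently with probability $1/2$. Each round thus takes expected polynomial time, and Lemma 4 bounds the expected number of rounds. ■

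Choosing the parameters gives the main result.

*Theorem 6:* Let $x$ be a feasible routing of depth at most $H$.

1) For $0<\varepsilon\le1/5$, there are loop-free tables that carry the same demands with $y_l\le(1+\varepsilon)c_l$ on every link and, at every router,
$$M_v\le192\,\Lambda_v\,\frac{\ln(10H)}{\varepsilon^2}+2\log_2\frac{48H}{\varepsilon}.$$
2) For every integer $p\ge2$, there are loop-free tables of granularity $p$ that carry the same demands with
$$y_l\le\big(1+12\sqrt\gamma+312\gamma\big)c_l$$
on every link, where $\gamma=\Gamma\ln(10H)/p$.

In both cases Algorithm 1 finds the tables within the time bound of Lemma 5.

*Proof:* For the first part, apply Lemma 5 to Rule S with $\lambda=\varepsilon/12$ and $\beta=48\varepsilon^{-2}\ln(10H)$. For the second part, apply it to Rule G. Then (9) gives $y_l\le(1+6\lambda+6\gamma/\lambda)c_l$, and we take $\lambda=\min\{\sqrt\gamma,1/52\}$. ■

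For fixed tables, the loads are linear in the demands. Dividing every rate by $1+\varepsilon$ therefore restores feasibility, which bounds the utility loss.

*Corollary 7:* Suppose that all capacities are equal and that some optimal routing has depth at most $H$. For $0<\varepsilon\le1/5$, tables with $O(\varepsilon^{-2}\log2H)$ slots per outgoing port attain an aggregate utility of at least $\mathrm{opt}_M/(1+\varepsilon)$ for linear utility, and at least $\mathrm{opt}_M-\varepsilon N$ for logarithmic utility.

## V. A Lower Bound on the Performance Gap

Throughout this section, the utility is logarithmic, $0<\varepsilon\le1/500$, and $H\ge\varepsilon^{-30}$. Set

$$B=10^{-6}\,\varepsilon^{-2}\ln H.$$

The proof has three steps:

1) Build a random network in which every user is confined to $K$ paths.
2) Reduce all nearly optimal routings with few splits to a finite set of candidates.
3) Show that each candidate overloads some link with overwhelming probability.

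### A. The Network

We confine the users by means of lattice directions in convex position, a device used in [17]. Label constructions serving the same purpose underlie the congestion lower bounds of [18].

Let $r$ be the largest even integer not exceeding $4B$. Since $4B\ge\ln H>186$, we have $r\ge186$ and $r\ge2B$. From $\varepsilon^{-2}\le H^{1/15}$ and $\ln H\le30H^{1/30}$, we also get

$$r\le H^{1/10}/8000. \tag{11}$$

Let $K$ be either $2$ or $r$. Put $D=\lfloor H/(4r)\rfloor$ and $R=r^2D+1$.

The network has layers $\ell=0,\dots,D$. Each layer has one *block* for every $z\in\mathbb Z_R^2$, consisting of $K$ *core links* numbered $1,\dots,K$. In layer $0$, the links of a block leave a common source router. All other endpoints of core links are distinct.

There is one user for each pair $(z,\alpha)\in\mathbb Z_R^2\times\{1,\dots,r\}$. It starts at the source of block $z$, has its own destination, and is assigned to block $z+\ell(\alpha,\alpha^2)$ in layer $\ell$. In each layer, the blocks thus partition the users into groups of $r$, with one user for each $\alpha$.

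User $i$ has $K$ paths, called *lanes*. In layer $\ell$, lane $k$ uses core link $\pi_{i\ell}(k)$ of the user's block. Here $\pi_{i0}$ is the identity, and all other $\pi_{i\ell}$ are independent uniformly random permutations. Each lane has its own connecting links between consecutive core links, and from its last core link to the destination.

Finally, the $r$ connecting links that enter a core link are attached to it through a binary tree, and so are the $r$ that leave it. All capacities are $1$.

The network is acyclic and has $H^{O(1)}$ routers. Every path has at most $2r(D+1)\le H$ links. If $K=2$, all in-degrees and out-degrees are at most $2$. No link carries more than the core link that it serves, so only the core links matter for feasibility.

*Lemma 8:* Every path from the source of a user to its destination is one of its lanes.

*Proof:* Suppose that a path of user $(z,\alpha)$ moves between the layers on connecting links of users with parameters $\alpha_1,\dots,\alpha_D$. Then

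$$\sum_{\ell=1}^D(\alpha_\ell,\alpha_\ell^2)\equiv D(\alpha,\alpha^2)\pmod R.$$

All coordinates lie between $1$ and $R-1$, so equality holds over the integers. It follows that $\sum_\ell(\alpha_\ell-\alpha)^2=0$. The path therefore visits the user's own blocks and uses only its own connecting links. ■

### B. Routings with Few Splits

By Lemma 8, a routing is a matrix of lane rates $\xi_{ik}$. Normalize the rate of user $i$ as

$$u_i=\frac rK\sum_k\xi_{ik}.$$

Adding the capacity constraints of a block shows that, in a feasible routing, the mean of $u_i$ over each block is at most $1$. By concavity, the feasible routing $\xi_{ik}=1/r$ is then optimal. The loss of any routing relative to $\mathrm{opt}_M$ is $-\sum_i\ln u_i$.

Call a user *lopsided* if at least $K/2$ of its lanes carry nothing, and *marked* if in addition $u_i\ge2/5$. A matrix $\xi$ is a *candidate* if:

1) Its entries are multiples of $\varepsilon/r$ in $[0,1]$.
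2) The mean of $u_i$ is at most $1$ in every block, and at least $1-2\varepsilon$ over all users.
3) At least $2N/5$ users are marked.

The set of candidates does not depend on the permutations. Its size is at most

$$(1+r/\varepsilon)^{KN}\le\exp(r^2N/\varepsilon). \tag{12}$$

*Lemma 9:* If some feasible routing has loss at most $\varepsilon N$ and at least $N/2$ lopsided users, then some candidate is feasible.

*Proof:* The mean of $\ln u_i$ is at least $-\varepsilon$, so the mean of $u_i$ lies between $1-\varepsilon$ and $1$. Hence the mean of $u_i-1-\ln u_i$ is at most $\varepsilon$. This expression is nonnegative and exceeds $1/6$ when $u_i\le1/2$. So at most $6\varepsilon N\le N/10$ users have $u_i\le1/2$.

Now round every lane rate down to a multiple of $\varepsilon/r$. This preserves feasibility and lopsidedness, and decreases each $u_i$ by at most $\varepsilon$. The result is a candidate. ■

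*Lemma 10:* A fixed candidate is feasible with probability at most

$$\exp\Big(-\frac{\varepsilon DN}{8r^3H^{1/5}}\Big).$$

*Proof:* In each layer, at least $1/4$ of the blocks contain $r/5$ or more marked users. By Markov's inequality, at most $1/8$ of the blocks have a mean of $u_i$ below $1-16\varepsilon$. Hence layers $1,\dots,D$ contain at least $DN/(8r)$ blocks that have at least $r/5$ marked users and mean at least $1-16\varepsilon$.

Fix such a block, and let $S$ be the load on its first core link. Then $S\le K\le r$. Each user of the block contributes the rate of one lane, chosen uniformly and independently.

Select $m=\lceil r/5\rceil$ marked users of the block, and fix $K/2$ empty lanes for each. Let $\sigma_i=-1$ if the lane of user $i$ on the first core link is one of these, and $\sigma_i=1$ otherwise. The signs are independent and uniform. Given the signs, a selected user contributes $(1+\sigma_i)u_i/r$ in expectation, and any other user contributes $u_i/r$. Thus

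$$\mathbb E[S\mid\sigma]\ge1-16\varepsilon+\frac1r\sum_i\sigma_iu_i,$$

where the sum runs over the selected users. By Jensen's inequality,

$$\begin{aligned}\mathbb E(S-1)_+&\ge\mathbb E\Big(\frac1r\sum_i\sigma_iu_i-16\varepsilon\Big)_+\\&\ge\mathbb E\Big(\frac2{5r}\sum_i\sigma_i-16\varepsilon\Big)_+\\&\ge\varepsilon\Pr\Big(\sum_i\sigma_i\ge215\varepsilon m\Big).\end{aligned}$$

The second step holds because the expectation is convex and even in each $u_i$, and hence nondecreasing in $|u_i|$.

We now use the standard entropy estimate

$$\binom mk2^{-m}\ge\frac{\exp\big(-m(2k/m-1)^2\big)}{m+1}$$

with $k=\lceil(1+215\varepsilon)m/2\rceil\le m$. Since $8\le m\le r/3-1$ and $r\le4B$,

$$m(2k/m-1)^2\le2m(215\varepsilon)^2+\frac8m\le\frac15\ln H+1.$$

The last probability above is therefore at least $H^{-1/5}/r$. Because $S\le r$, it follows that

$$\Pr(S>1)\ge\frac{\varepsilon}{r^2H^{1/5}}.$$

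Different blocks depend on disjoint sets of permutations, so their overload events are independent. Multiplying over the blocks proves the lemma. ■

*Theorem 11:* Let $0<\varepsilon\le1/500$, $H\ge\varepsilon^{-30}$ and $B=10^{-6}\varepsilon^{-2}\ln H$. There are two directed acyclic networks with unit capacities, $H^{O(1)}$ routers and no path longer than $H$, such that the following hold for logarithmic utility.

1) In the first, all in-degrees and out-degrees are at most $2$. Every feasible routing in which each router splits the traffic of at most $B$ destinations has utility less than $\mathrm{opt}_M-\varepsilon N$.
2) The second has an optimal routing with $\Gamma=1$. Every feasible routing in which each router uses at most $B$ next hops per destination has utility less than $\mathrm{opt}_M-\varepsilon N$.

Both statements allow arbitrary real split ratios.

*Proof:* Take $K=2$ for the first network and $K=r$ for the second. In the second, the optimal routing $\xi_{ik}=1/r$ gives each user rate $1$, so $\Gamma=1$.

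Recall that $B\le r/2$. In the first network each source serves $r$ destinations, so the restriction makes at least half of the users lopsided. In the second it makes all of them lopsided. By Lemma 9, it suffices to find permutations for which no candidate is feasible.

By (12) and Lemma 10, such permutations exist if $D>8r^5\varepsilon^{-2}H^{1/5}$. We have $D\ge H/(8r)$, and (11) gives

$$64\,r^6\varepsilon^{-2}H^{1/5}\le H^{3/5+1/15+1/5}<H.$$

The required inequality follows. ■

A table of size $2B$ can split at most $B$ destinations, and an entry of granularity $p$ uses at most $p$ next hops. Combining Theorems 6 and 11 therefore gives two tight bounds for $\varepsilon\le1/500$ and $H\ge\varepsilon^{-30}$. To lose at most $\varepsilon$ of logarithmic utility per user against an optimal routing of depth at most $H$:

- With equal capacities and bounded degree, the worst-case table size is $\Theta(\varepsilon^{-2}\log H)$.
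- With $\Gamma\le1$, the worst-case granularity is $\Theta(\varepsilon^{-2}\log H)$.

The same bounds hold for reaching congestion $1+\varepsilon$, since tables with that congestion lose at most $\ln(1+\varepsilon)$ per user after scaling.

## VI. Conclusion

We have bounded the cost of limited multipath tables in hop-by-hop routing. With equal capacities and at most $H$ hops, $O(\varepsilon^{-2}\log2H)$ slots per port bring every user within a factor $1+\varepsilon$ of its optimal rate, whatever the size of the network and the number of destinations. For small $\varepsilon$ and $H\ge\varepsilon^{-30}$, this order is optimal in directed networks of bounded degree, and unlimited precision in the split ratios would not improve it.

The results concern a known traffic matrix, exact even division among slots, and entries that can be set freely rather than derived from link weights. We have not optimized the constants, which are too large to serve directly as design values. The optimal trade-off remains open when $H$ is small compared with $1/\varepsilon$, and when all links are bidirectional.
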